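\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\diam}{\mathrm{diam}}

\begin{document}

\title{Distances to Lattice Points in Typical Polyhedra with Many Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the $\ell_\infty$-distance from a vertex of $\{x\ge 0: Ax=b\}$ to the
nearest feasible lattice point, in the worst case over $b$, when $A$ is a random
integer $m\times n$ matrix with entries in $[-H,H]$ and $n$ is proportional to
$m$. We show that this distance has a phase transition at $n=2m$. Above the
threshold its order is exactly $(H\sqrt m)^{m/(n-m)}$, with constants that
depend only on the ratio $n/m$. Below the threshold it is at least exponential
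in $m$, already for entries $0,\pm1$. For random nonnegative matrices, including
$0/1$ matrices, it is at least exponential for every ratio. The same statements
hold for the integer programming gap. We also determine, up to a constant factor
and for every ratio, the covering radius of the integer kernel of $A$.
\end{abstract}

\section{Introduction}

For a matrix $A\in\Z^{m\times n}$ of rank $m<n$ and $b\in\Z^m$, let
\[
P(A,b)=\{x\in\R^n_{\ge0}: Ax=b\}\,.
\]
When this polyhedron contains integer points, its {\em vertex distance} is
\[
d(A,b)=\max_{v}\ \min_{z\in P(A,b)\cap\Z^n}\|v-z\|_\infty\,,
\]
where $v$ runs over the vertices of $P(A,b)$. We write $d(A)$ for the maximum of
$d(A,b)$ over all such $b$, and $\|A\|_\infty$ for the largest absolute value of
an entry of $A$.

Upper bounds for $d(A)$ go back to Cook et al.\ \cite{Cook}. For $m=1$, Aliev,
Henk and Oertel \cite{AHO} proved the optimal bound $\|A\|_\infty-1$. For $m=2$,
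the optimal bound in terms of the largest minor was recently found by Kuhlmann
and Xu \cite{KX}. For general $m$, Eisenbrand and Weismantel \cite{EW} and Aliev,
Celaya and Henk \cite{ACH} (see also \cite{AAJO}) proved, respectively,
\begin{equation}\label{worst}
d(A)\le m(2m\|A\|_\infty+1)^m\qquad\mbox{and}\qquad d(A)\le\sqrt{\det(AA^T)}-1\,.
\end{equation}
Specially constructed matrices show that an exponential dependence on $m$ cannot
be avoided in bounds of this kind \cite{BJL}.

It was discovered in \cite{AHO} that a typical knapsack behaves much better than
the worst one, even when $b$ is chosen by an adversary. Celaya and Henk \cite{CH}
extended this phenomenon to several equations. In their random model, proximity
is generally bounded by $\det(AA^T)^{1/(2(n-m))}$ times a factor depending on $m$
and $n$. In both papers the dimensions are fixed and the entries tend to
infinity, so the exponential dependence on $m$ is hidden in the constants. Is
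this dependence a feature of exceptional matrices, or of most matrices? We will
see that the answer changes when $n$ passes $2m$.

We say that a random matrix $A$ is {\em centred} if its entries are independent
and uniform on $\{-H,\dots,H\}$, and {\em nonnegative} if they are independent
and uniform on $\{0,\dots,H\}$. The integers $n=n(m)$ and $H=H(m)\ge1$ will
satisfy
\begin{equation}\label{regime}
m\to\infty\,,\qquad n/m\to\alpha\in(1,\infty)\,,\qquad \log H=o(m)\,.
\end{equation}
In particular, $H=1$ is allowed. An event holds {\em with high probability}
(w.h.p.) if its probability tends to $1$. The notation $f\ll g$ means that
$|f|\le Cg$ for large $m$, and $f\asymp g$ means $f\ll g\ll f$. The letter $C$
denotes a positive constant that may change from line to line. Unless we say
otherwise, constants depend on $\alpha$ only. Put
\[
Q=(H\sqrt m)^{m/(n-m)}\,.
\]

Our first result gives the exact order of the vertex distance when there are more
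than two variables per equation.

\begin{theorem}\label{thm_poly}
Let $A$ be centred and let (\ref{regime}) hold with $\alpha>2$. Then w.h.p.
\[
d(A)\asymp Q\,.
\]
Moreover, w.h.p.\ for every $b\in\Z^m$ the polyhedron $P(A,b)$ is nonempty and
each of its points is at $\ell_\infty$-distance $\ll Q$ from $P(A,b)\cap\Z^n$.
\end{theorem}

The second result shows that with fewer variables, or with nonnegative entries,
exponentially large distances are the rule.

\begin{theorem}\label{thm_exp}
Let (\ref{regime}) hold and suppose that either
\begin{itemize}
\item[(i)] $A$ is centred and $1<\alpha<2$, or
\item[(ii)] $A$ is nonnegative and $\alpha>1$ is arbitrary.
\end{itemize}
Then there is $\gamma=\gamma(\alpha)>0$ such that w.h.p.\ $d(A)\ge e^{\gamma m}$.
\end{theorem}

For instance, almost all matrices with entries $0,\pm1$ have $d(A)\asymp m^{1/4}$
when $n=3m$, and have exponentially large $d(A)$ when $n=\lfloor 1.9m\rfloor$.
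Note that w.h.p.\ $\det(AA^T)^{1/(2(n-m))}\asymp Q=e^{o(m)}$. Thus, for centred
matrices, the factor in front of this determinant root stays bounded if
$\alpha>2$ and grows exponentially if $\alpha<2$. The value $2$ is Wendel's
threshold \cite{Wendel} for symmetric random vectors to span $\R^m$ positively.
We do not treat the critical ratio $\alpha=2$. In the setting of Theorem
\ref{thm_exp} we also leave open the exact order of $\log d(A)$, which is
$\ll m\log(Hm)$ by (\ref{worst}).

Both theorems carry over to integrality gaps. For a cost vector
$c\in{\mathbb Q}^n$, let $IG(c,A,b)$ be the difference between the minima of
$c^Tx$ over $P(A,b)\cap\Z^n$ and over $P(A,b)$. The {\em integer programming gap}
$\gap(c,A)$ of Ho\c{s}ten and Sturmfels \cite{HS} is the maximum of $IG(c,A,b)$
over the $b$ for which the integer program is feasible. We consider only those
$c\ne0$ for which these programs are bounded. Since the linear program has an
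optimal vertex,
\begin{equation}\label{gapdist}
\gap(c,A)\le d(A)\|c\|_1\,.
\end{equation}

\begin{corollary}\label{cor_gap}\hfill
\begin{itemize}
\item[(i)] In the setting of Theorem \ref{thm_poly}, w.h.p.\
$\sup_c\gap(c,A)/\|c\|_1\asymp Q$.
\item[(ii)] In the setting of Theorem \ref{thm_exp}, w.h.p.\ there is
$c\in\{0,1\}^n$ with $\|c\|_1\ll1$ and $\gap(c,A)\ge e^{\gamma m}$.
\end{itemize}
\end{corollary}

Here $b$ and $c$ may depend on $A$. This separates our results from the gap
bounds of Borst, Dadush and Mikulincer \cite{BDM}, which concern binary programs
with a prescribed $b$, a random $c$ and $n\ge\mathrm{poly}(m)$. It also separates
them from the work of Oertel, Paat and Weismantel \cite{OPW}, where $A$ is fixed
and $b$ is typical.

Theorem \ref{thm_poly} rests on a result about the lattice
$\Lambda_A=\ker A\cap\Z^n$ and its {\em covering radius}
\[
\mu(A)=\max_{w\in\ker A}\ \min_{x\in\Lambda_A}\|w-x\|_\infty\,.
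\]
This result holds on both sides of the threshold.

\begin{theorem}\label{thm_cov}
Let $A$ be centred and let (\ref{regime}) hold with any $\alpha>1$. Then w.h.p.\
$A\Z^n=\Z^m$ and $\mu(A)\asymp Q$.
\end{theorem}

By Siegel's lemma in the form of Bombieri and Vaaler \cite{BV}, the system $Ax=0$
always has a nonzero integer solution of size $\ll Q$. Theorem \ref{thm_cov} says
that for almost all $A$ the same bound serves all inhomogeneous systems at once:
every real solution of $Ax=b$, $b\in\Z^m$, is at distance $\ll Q$ from an integer
solution. Surjectivity of random integer matrices is known, see Nguyen and
Paquette \cite{NP}. Bounds for the smoothing parameter of $\Lambda_A$, and hence
for $\mu(A)$, were obtained in \cite{AR,KNSW} for discrete Gaussian entries when
$n$ is at least of order $m\log m$.

To prove Theorem \ref{thm_exp}, we find a facet of the cone spanned by the
columns of $A$ whose hyperplane passes exponentially close to one more column.
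Near that facet the system imitates the extremal knapsack $(k,\dots,k,1)$ of
\cite{AHO}. Rademacher and Shu \cite{RS} found nearly degenerate facets in
Gaussian polytopes, and we follow their idea of letting a new point fall into one
of many thin slabs around facet hyperplanes. An integer column could miss all
these slabs for arithmetic reasons. To exclude this, we adapt the least common
denominator method of Rudelson and Vershynin \cite{RV} so that it applies
simultaneously to exponentially many pairs of facets. A version of their method
on the torus is also the first step in the proof of Theorem \ref{thm_cov}.

\section{Singular values and characteristic functions}\label{sec_tools}

We write $|x|$ for the Euclidean norm, $\|x\|_\T$ for the Euclidean distance from
$x\in\R^k$ to $\Z^k$, $\|X\|$ for the operator norm, and $\one$ for an all-ones
vector. For $J\subset[n]=\{1,\dots,n\}$, the matrix $A_J$ consists of the columns
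$a_j$, $j\in J$. We treat the two models together by writing
\[
a_j=H(Y_j+\theta\one)\,,\qquad X=(Y_1,\dots,Y_n)\,,
\]
with $\theta=0$ if $A$ is centred and $\theta=1/2$ if $A$ is nonnegative. The
entries of $X$ are independent, symmetric, bounded by $1$ in absolute value, and
have variance at least $1/12$. The vector $a=H(Y+\theta\one)$ will denote a
further independent column.

\begin{lemma}\label{lem_basic}
There is $\epsilon_0>0$ such that w.h.p.\ the following hold for all $u\in\R^m$,
$h\in\R$ and $J\subset[n]$ with $\#J\ge(1-\epsilon_0)n$.
\begin{itemize}
\item[(i)] $\|X\|\ll\sqrt m$.
\item[(ii)] $|X_J^Tu+h\one|\gg\sqrt m\,|u|$.
\item[(iii)] $\|X^Tu+h\one\|_1\gg m|u|$.
\item[(iv)] $A$ has an $m\times m$ submatrix $A_B$ with
$|\det A_B|^{1/(n-m)}\gg Q$.
\end{itemize}
For each fixed prime $p$, w.h.p.\ all these $A_J$ have rank $m$ modulo $p$.
\end{lemma}

\begin{proof}
We use the following result of Litvak, Pajor, Rudelson and Tomczak-Jaegermann
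\cite[Section 2 and Theorem 3.1]{LPRT}. Let an $N\times k$ matrix, with
$N\ge(1+\epsilon)k$ and $k$ large, have independent symmetric entries bounded by
$1$ and of variance at least $1/12$. Then, with probability at least
$1-e^{-N/C}$, its singular values lie in $[\sqrt N/C,C\sqrt N]$, where
$C=C(\epsilon)$.

Multiplying the rows of $(X_J^T,\one)$ by independent random signs gives such a
matrix and does not change the singular values. For small $\epsilon_0$, a union
bound over $J$ proves (i) and (ii). To obtain (iii), apply (ii) after deleting
the $\lfloor\epsilon_0n\rfloor$ entries of $X^Tu+h\one$ of largest absolute
value. Each remaining entry is $\ll\|X^Tu+h\one\|_1/n$. By (ii) we have
$|A^Tu|\gg H\sqrt m|u|$, so $\det(AA^T)\ge(H^2m/C)^m$. The Cauchy--Binet formula,
which has at most $2^n$ terms, gives (iv).

An entry of $A$ lies in a given residue class modulo $p$ with probability at most
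$2/3$. Hence, as in Odlyzko \cite{Odl}, a column lies in a given subspace of
${\mathbb F}_p^m$ of codimension $k$ with probability at most $(2/3)^k$. Draw
columns until they span ${\mathbb F}_p^m$, and let $N$ count those that do not
increase the rank. Then
$\E(5/4)^N\le\prod_{k\ge1}(1-\frac54(\frac23)^k)^{-1}<\infty$. So $A_J$ has
deficient rank with probability $\ll(4/5)^{\#J-m}$, and we take a union bound
again.
\qed
\end{proof}

For $\xi\in\R^m$ put $\chi(\xi)=|\E\, e^{2\pi i\,\xi\cdot a}|$.

\begin{lemma}\label{lem_char}
There is an absolute constant $\gamma_0\in(0,1)$ such that
\begin{eqnarray}
\frac1T\sum_{j=1}^T\min(1,H\|jt\|_\T)^2&\ge&\gamma_0\min(1,TH\|t\|_\T)^2\,,
\label{average}\\
\chi(\xi)&\le&\exp\Big(-\gamma_0\sum_{i=1}^m\min(1,H\|\xi_i\|_\T)^2\Big)\,,
\label{chi}\\
|\E\, e^{2\pi i\,v\cdot Y}|&\le&\exp(-\gamma_0\|v\|_\T^2)\label{chiY}
\end{eqnarray}
for all integers $T,H\ge1$, all $t\in\R$ and all $\xi,v\in\R^m$.
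\end{lemma}

\begin{proof}
In (\ref{average}) we may assume $0\le t\le1/2$. If $Tt\le1/2$, the terms with
$j\ge T/2$ suffice. Otherwise there is $l\le\lceil T/2\rceil$ with
$1/4\le lt\le1/2$. For each $0\le j\le T-l$, one of $\|jt\|_\T$ and
$\|(j+l)t\|_\T$ is at least $1/8$. So at least $T/4$ terms are at least $1/64$.

The difference $\Delta$ of two independent entries of $A$ takes each of the values
$1,\dots,\lceil H/2\rceil$ with probability $\gg1/H$. Hence
\[
1-|\E\, e^{2\pi i t a_{11}}|^2=\E(1-\cos2\pi t\Delta)\ge8\,\E\|t\Delta\|_\T^2
\gg\min(1,H\|t\|_\T)^2\,,
\]
where we used (\ref{average}) with $(\lceil H/2\rceil,1)$ in place of $(T,H)$.
This proves (\ref{chi}). Taking $\xi=v/H$ gives (\ref{chiY}), because
$H\|v_i/H\|_\T\ge\|v_i\|_\T$.
\qed
\end{proof}

A family ${\mathcal F}\subset\{\pm1\}^n$ {\em shatters} $I\subset[n]$ if every
sign pattern on $I$ extends to a member of ${\mathcal F}$. We will twice use
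Pajor's lemma \cite{Pajor}: every family ${\mathcal F}$ shatters at least
$\#{\mathcal F}$ sets.

\section{Proof of Theorem \ref{thm_poly}}

In this section we assume Theorem \ref{thm_cov}. Its proof, in Section
\ref{sec_cov}, uses only Section \ref{sec_tools}. We first find a direction along
which all coordinates grow at comparable rates.

\begin{lemma}\label{lem_positive}
Let $A$ be centred and $\alpha>2$. Then w.h.p.\ there is $p\in\ker A$ with
$1\le p_j\ll1$ for all $j$.
\end{lemma}

\begin{proof}
Fix $\beta\in(1,\alpha/2)$ and an integer $k>2$ with
$(1-1/k)(1/2-1/k)\alpha>\beta$. Call $J\subset[n]$ {\em absorbing} if the zonotope
$X_J[-1,1]^J$ contains the ball of radius $\gamma_1m$ about the origin. The
support function of this zonotope is $\|X_J^Tu\|_1$. By Lemma \ref{lem_basic}
(iii), with $\beta$ in place of $\alpha$, we can choose $\gamma_1>0$ so that any
fixed set of at least $\beta m$ indices is absorbing with probability $1-o(1)$.

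Cut each $I\subset[n]$ into $k$ consecutive blocks $I_1,\dots,I_k$ of nearly equal
size. Call $I$ {\em good} if all the sets $I\setminus I_l$ are absorbing. All but
$o(2^n)$ sets have at least $(1/2-1/k)n$ elements. So the expected number of sets
that are not good is $o(2^n)$.

Suppose that $\|X\|\ll\sqrt m$ and that $I$ is good. Since $|Xx|\ll m$ on
$[-1,1]^n$, any values in $[-1,1]$ prescribed outside $I\setminus I_l$ extend to a
vector of $\ker A$ with $\ell_\infty$-norm at most a constant $M\ge1$. Choose such
vectors $x^1,\dots,x^k$ in turn. We require that $x^l$ vanish outside $I$, and
that its entries on $I_l$ be $\pm1$ and not opposite in sign to those of
$\sum_{i<l}(4M)^{-i}x^i$. Then $x=\sum_{l=1}^k(4M)^{-l}x^l$ lies in $\ker A$ and
\[
\tfrac23(4M)^{-k}\le|x_j|\le1\qquad\mbox{for all }j\in I\,.
\]
Let $\sigma\in\{\pm1\}^n$ agree on $I$ with the signs of $x$. Extend the entries
of $\sigma$ outside $I$ to a vector $x^0\in\ker A$ with $\|x^0\|_\infty\le M$. The
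kernel vector $p=x^0+3M(4M)^kx$ satisfies
\begin{equation}\label{signed}
1\le\sigma_jp_j\le(4M)^{k+1}\qquad\mbox{for all }j\in[n]\,.
\end{equation}

Let ${\mathcal F}$ be the family of those $\sigma$ for which no $p\in\ker A$
satisfies (\ref{signed}). We have shown that w.h.p.\ ${\mathcal F}$ shatters no
good set. By Pajor's lemma, $\E\,\#{\mathcal F}=o(2^n)$. Changing the signs of
columns preserves the distribution of $A$. Hence
$\PP(\one\in{\mathcal F})=2^{-n}\E\,\#{\mathcal F}=o(1)$.
\qed
\end{proof}

Let $p$ be as in Lemma \ref{lem_positive} and let $b\in\Z^m$. Adding a large
multiple of $p$ to a solution of $Ax=b$ shows that $P(A,b)\ne\emptyset$. Take any
$v\in P(A,b)$. Since $A\Z^n=\Z^m$, there is $z\in\Z^n$ with $Az=b$ and
$\|v+\mu(A)p-z\|_\infty\le\mu(A)$. Then $z\ge0$ and
$\|v-z\|_\infty\ll\mu(A)\ll Q$.

For the lower bound, take $B$ from Lemma \ref{lem_basic} (iv) and put
$N=[n]\setminus B$. Each class of $\Z^m/A_B\Z^m$ contains a vector $b$ with
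$A_B^{-1}b\ge0$. For this $b$, the polyhedron $P(A,b)$ has a vertex $v$ with
$v_N=0$. It therefore contains an integer point $z$ with $\|z_N\|_\infty\le d(A)$.
The vector $z_N$ determines the class of $b$. Hence
$(d(A)+1)^{n-m}\ge|\det A_B|$, and $d(A)\gg Q$ because $Q\to\infty$. The theorem
is proved.

\section{Proof of Theorem \ref{thm_exp}}

Throughout this section we are in one of the two cases of Theorem \ref{thm_exp}.
For $u\in\R^m$, the {\em height} of the $j$th column is
\[
h_j(u)=u\cdot a_j/H=u\cdot Y_j+\theta\,u\cdot\one\,.
\]
A {\em normal} of $A$ is a unit vector orthogonal to $m-1$ linearly independent
columns. It is a {\em facet normal} if all heights are nonnegative. By Lemma
\ref{lem_basic} (i), w.h.p.\ every normal satisfies
\begin{equation}\label{shift}
|\theta\,u\cdot\one|\le\|X\|/\sqrt{m-1}\ll1\,.
\end{equation}

We begin with the deterministic link to knapsack problems.

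\begin{lemma}\label{lem_knapsack}
Let $u$ be a facet normal with positive heights $w_1\le\dots\le w_r$, and let
$1\le i<r$. Let $c$ be the indicator vector of the $i$ columns that carry
$w_1,\dots,w_i$. Then $\gap(c,A)\ge w_{i+1}/w_i-1$.
\end{lemma}

\begin{proof}
Number the columns so that $h_j(u)=w_j$ for $j\le r$. Let $F$ index $m-1$
independent columns of height zero. Put $T=\lceil w_{i+1}/w_i\rceil-1$ and
$b=Ta_i+N\sum_{j\in F}a_j$, where $N$ is a large integer. The integer program is
feasible. The vector $Ta_i-(Tw_i/w_{i+1})a_{i+1}$ is orthogonal to $u$, so it lies
in the span of $A_F$. Thus, for large $N$, the polyhedron $P(A,b)$ has a point
supported on $F\cup\{i+1\}$, and the linear program has value $0$.

On the other hand, an integer point $z\in P(A,b)$ satisfies the knapsack equation
$\sum_{j\le r}w_jz_j=Tw_i$. As $Tw_i<w_{i+1}$, we have $z_{i+1}=\dots=z_r=0$, and
hence $z_1+\dots+z_i\ge T$.
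\qed
\end{proof}

It remains to find a facet normal with an exponentially large ratio of consecutive
heights. We first produce many facet normals that are far from being sparse or
parallel. Let $\Sigma_\rho$ be the set of vectors in $\R^m$ with at most $\rho m$
nonzero entries. Two unit vectors $u,u'$ form a {\em $\rho$-spread pair} if
\begin{equation}\label{spread}
|tu+t'u'-x|\ge\rho(|t|+|t'|)\qquad\mbox{for all }t,t'\in\R,\ x\in\Sigma_\rho\,.
\end{equation}

\begin{lemma}\label{lem_many}
There is $\rho\in(0,1)$ such that w.h.p.\ $A$ has a set of at least $e^{\rho m}$
facet normals, any two of which form a $\rho$-spread pair.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemma \ref{lem_basic}. The facet normals form the set
${\mathcal E}$ of unit generators of the extreme rays of the pointed cone
${\mathcal C}=\{u:A^Tu\ge0\}$. Let ${\mathcal K}$ be the convex hull of
${\mathcal E}\cup-{\mathcal E}\cup\{0\}$. By Lemma \ref{lem_basic} (iii), the
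linear form $\sum_jh_j(u)$ is $\gg m$ on ${\mathcal E}$. Therefore
\begin{equation}\label{inK}
u\in{\mathcal C}\ \mbox{ and }\ \textstyle\sum_jh_j(u)\ll m
\quad\mbox{imply}\quad u\in C{\mathcal K}\,.
\end{equation}
Let $E\subset\R^m$ be an independent uniformly random subspace of codimension
$k=\lfloor\epsilon m\rfloor$, where $\epsilon>0$ is a small constant. We claim that
w.h.p.\ $\diam({\mathcal K}\cap E)\gg1$.

Suppose that $A$ is centred and $\alpha<2$, and take $\epsilon$ with
$\alpha-1+\epsilon<\alpha/2$. If ${\mathcal C}\cap E=\{0\}$, then by Stiemke's
theorem \cite[Section 7.8]{Schrijver} the subspace $V=\{x:Ax\in E^\perp\}$ contains
a strictly positive vector. We have $\dim V=n-m+k$. Any $\dim V+1$ coordinates
satisfy a linear relation on $V$, so they are not shattered by the sign vectors of
the open orthants that $V$ meets. By Pajor's lemma, $V$ meets at most
$\sum_{i\le n-m+k}\binom ni=o(2^n)$ open orthants. By sign symmetry it meets the
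positive one with probability $o(1)$. So w.h.p.\ ${\mathcal C}\cap E$ contains a
unit vector $u$. As $\sum_jh_j(u)\le\sqrt n\|X\|\ll m$, the claim follows from
(\ref{inK}).

Suppose that $A$ is nonnegative. Let $u$ be a vertex of the polytope
$\{u\in E\cap\one^\perp:\|X^Tu\|_\infty\le1\}$. At least $m-k-1$ entries of $X^Tu$
equal $\pm1$, so $|u|\gg1$. Put $u_0=4\cdot\one/m$. By Hoeffding's inequality,
w.h.p.\ $1\le h_j(u_0)\le4$ for all $j$. Then (\ref{inK}) applies to $u_0$ and to
$u+u_0$. Hence $u\in2C{\mathcal K}$, and the claim follows again.

Let $g$ be a standard Gaussian vector in $\R^m$. The $M^*$ bound
\cite[Theorem 9.4.2]{Ver} states that
$\E_E\,\diam({\mathcal K}\cap E)\ll k^{-1/2}\,\E_g\max_{u\in{\mathcal K}}g\cdot u$.
By the claim and Fubini's theorem, w.h.p.\ ${\mathcal E}$ is nonempty and
\begin{equation}\label{width}
\E_g\max_{u\in{\mathcal E}}|g\cdot u|\gg\sqrt m\,.
\end{equation}

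Now fix a small $\tau>0$ and select $u_1,u_2,\ldots\in{\mathcal E}$ greedily. Each
new vector must be at distance more than $\tau$ from $\Sigma_\tau$ and from
$\R u_i+\Sigma_\tau$ for all earlier $u_i$. Suppose that we stop with fewer than
$e^{\tau m}$ vectors. Then ${\mathcal E}$ lies within distance $\tau$ of a union of
$N\le2e^{\tau m}\binom m{\lfloor\tau m\rfloor}$ subspaces of dimension at most
$\tau m+1$. By Gaussian concentration, the left side of (\ref{width}) is at most
\[
\tau\sqrt m+\sqrt{\tau m+1}+\sqrt{2\log N}\,.
\]
This contradicts (\ref{width}) if $\tau$ is small enough.

Finally, let $u$ be selected before $u'$. The distance from $tu+t'u'$ to
$\Sigma_\tau$ is at least $\tau|t'|$, and it is also at least $\tau|t|-|t'|$. This
gives (\ref{spread}) with $\rho=\tau^2/3$.
\qed
\end{proof}

From now on $\rho$ is fixed, and we speak simply of spread pairs. Let
$0<\kappa\le\rho^{3/2}/2$ be a constant, to be chosen in Lemma \ref{lem_regular},
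and put
\[
D_0=\tfrac12\sqrt{\rho m}\,,\qquad D_1=\exp(\gamma_0\kappa^2m/2)\,.
\]
Call a subspace {\em $D$-regular} if all its vectors $v$ with $|v|\le D$ satisfy
\[
\|v\|_\T\ge\min(\rho|v|,\kappa\sqrt m)\,.
\]
If $|v|\le D_0$, then an integer vector nearest to $v$ lies in $\Sigma_\rho$. So by
(\ref{spread}) the plane of a spread pair is $D_0$-regular.

\begin{lemma}\label{lem_ball}
The following bounds hold for all $x,x'\in\R$, with constants independent of
$\kappa$.
\begin{itemize}
\item[(i)] If $|u|=1$ and $\R u$ is $D$-regular with $D\le D_1$, then
$\PP(|u\cdot Y-x|\le r)\ll r$ for all $r\ge1/D$.
\item[(ii)] If a spread pair $u,u'$ spans a $D_1$-regular plane, then for all
$r\ge2/D_1$ we have $\PP(|u\cdot Y-x|\le r,\ |u'\cdot Y-x'|\le r)\ll r^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Esseen's inequality (see \cite[Lemma 3.4]{RV}) says that a random vector $Z$ in
$\R^k$, $k\le2$, lies in a given cube of side $2r$ with probability
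\[
\ll r^k\int_{[-1/r,1/r]^k}|\E\, e^{2\pi i\,t\cdot Z}|\,dt\,.
\]
By (\ref{chiY}), regularity and (\ref{spread}), in both cases the integrand is at
most $\exp(-\gamma_0\rho^4|t|^2)+D_1^{-2}$. So the integral is $\ll1$.
\qed
\end{proof}

The next lemma is the main arithmetic step.

\begin{lemma}\label{lem_regular}
If $\kappa$ is small enough, then w.h.p.\ every spread pair of normals of $A$ spans
a $D_1$-regular plane.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\kappa$. Fix $D\in[D_0,D_1]$. For
$x\in\R^m$, let ${\mathcal V}(x)$ be the set of vectors $v$ such that
\[
|v-x|\le2\kappa\sqrt m\,,\qquad D/2\le|v|\le2D/\rho\,,\qquad
\R v\mbox{ is $D$-regular}\,.
\]
For a set $J$ of at most $m$ indices, let ${\mathcal B}(J,x)$ be the event that
$X_J$ obeys the norm bound of Lemma \ref{lem_basic} (i) and that $A_J^Tv=0$ for
some $v\in{\mathcal V}(x)$. This event depends only on $A_J$. We claim that
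\begin{equation}\label{eventB}
\PP({\mathcal B}(J,x))\le C^m(\kappa\sqrt m/D)^{\#J}\,.
\end{equation}

We may assume that ${\mathcal V}(x)$ is nonempty, and fix $v_0\in{\mathcal V}(x)$.
Suppose that $v$ witnesses the event, and let $h$ be an integer nearest to
$\theta\,v\cdot\one$. Since $|v-v_0|\le4\kappa\sqrt m$, there are $\ll m$ possible
values of $h$, and
\[
|X_J^Tv_0+h\one|\le r\sqrt m\qquad\mbox{with }r=C\kappa\sqrt m\,.
\]
For large $m$ we have $r/|v_0|\ge1/D$. By Lemma \ref{lem_ball} (i), $v_0\cdot Y$
lies in any given interval of length $2r$ with probability $\ll r/D$. Hence
$\E\exp(-(v_0\cdot Y+h)^2/r^2)\ll r/D$. By independence and Markov's inequality,
the last display holds for a given $h$ with probability at most
$e^m(Cr/D)^{\#J}$. This proves (\ref{eventB}).

Now assume Lemma \ref{lem_basic} (i). Let $u,u'$ be a spread pair of normals,
defined by index sets $F,F'$ of size $m-1$, whose plane is not $D_1$-regular. For
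some $D=2^iD_0\le D_1$ the plane is $D$-regular but not $2D$-regular. So there are
$v=tu+t'u'$ and $z\in\Z^m$ with
\[
D<|v|\le2D\,,\qquad|v-z|<\kappa\sqrt m\,.
\]
Exchanging the two normals if necessary, we have $|t|\le|t'|$. Then
$D/2\le|t'|\le2D/\rho$. Let $l$ be an integer nearest to $t$. We obtain
$v\in{\mathcal V}(z)$ and $t'u'\in{\mathcal V}(z-lu)$. Consequently both events
\[
{\mathcal B}(F\cap F',z)\qquad\mbox{and}\qquad{\mathcal B}(F'\setminus F,z-lu)
\]
occur. The first event is determined by $A_F$. So is $u$, up to a sign that can be
absorbed into $l$. Conditionally on $A_F$, the bound (\ref{eventB}) applies to the
second event. Thus, for fixed $F,F',D,z,l$, both events occur with probability at
most $C^m(\kappa\sqrt m/D)^{m-1}$.

There are at most $4^n$ pairs $F,F'$ and $\ll D$ values of $l$. As $|z|\le3D$ and
$D\ge D_0$, there are at most $(CD/\sqrt m)^m$ vectors $z$. Summing over the dyadic
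values of $D$, the total probability is at most $C^m\kappa^{m-1}D_1^2$. Since
$D_1^2\le e^m$, this tends to zero for small $\kappa$.
\qed
\end{proof}

Fix such a $\kappa$ and put
\[
\delta=\max(e^{-\rho m/2},D_1^{-1/2})\,.
\]
Call a finite set $\Phi$ of at least two unit vectors {\em admissible} if its
members satisfy the bound $|\theta\,u\cdot\one|\ll1$ of (\ref{shift}), and any two
of them form a spread pair with a $D_1$-regular plane. We now examine the heights
$h(u)=u\cdot a/H$ of a new column $a$.

\begin{lemma}\label{lem_fresh}
There is $\gamma_2>0$ such that the following hold for large $m$ and all admissible
sets $\Phi$.
\begin{itemize}
\item[(i)] If $\#\Phi\ge1/\delta$, then with probability at least $\gamma_2$ there
are at least $\gamma_2\delta\,\#\Phi$ vectors $u\in\Phi$ with $0<h(u)\le C\delta$.
\item[(ii)] For each fixed $\eta>0$ there is $k=k(\alpha,\eta)$ such that, if
$\#\Phi\ge k$, then with probability at least $1-\eta$ there are at least
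$\#\Phi/(4k)$ vectors $u\in\Phi$ with $h(u)\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a bounded number of vectors from $\Phi$. Let $I$ be the set of coordinates at
which all of them are at most $m^{-1/4}$ in absolute value. It omits $O(\sqrt m)$
coordinates. For these vectors write
\[
h(u)=Z_u+G_u\,,\qquad G_u=\sum_{i\in I}u_iY_i\,,
\]
where $Y_i$ now denotes the $i$th entry of $Y$. The families $(Z_u)$ and $(G_u)$
are independent. By (\ref{shift}) and (\ref{spread}),
\begin{equation}\label{variances}
\E Z_u^2\ll1\,,\qquad\rho^2/12\le\E G_u^2\le1\,,\qquad
\E(G_u-G_{u'})^2\ge\rho^2/3\quad(u\ne u')\,.
\end{equation}
All summands of $G_u$ are at most $m^{-1/4}$ in absolute value. So the central
limit theorem applies to $(G_u)$, uniformly in the choice of the vectors.

To prove (i), fix a nonzero Schwartz function $0\le\varphi_0\le1$ whose Fourier
transform is supported in $[-1,1]$. For a large constant $T$, the function
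$\varphi_0(x)(1-x^2/T^2)$ has positive integral. Let $\varphi$ be its translate by
$T+1$. Then $\varphi$ is at most the indicator function of $[1,2T+1]$, and
$\widehat\varphi$ is supported in $[-1,1]$. By Fourier inversion,
\[
\delta^{-1}\E\,\varphi(h(u)/\delta)
=\int_{|t|\le1/\delta}\widehat\varphi(\delta t)\,\E\, e^{2\pi i t h(u)}\,dt\,.
\]
By regularity, the characteristic function is bounded here by
$\exp(-\gamma_0\rho^2t^2)+D_1^{-2}$, and the second term contributes $o(1)$. For
bounded $t$ we may replace $G_u$, with error $o(1)$, by a centred Gaussian variable
$G$ of the same variance, independent of $Z_u$. Hence the integral equals $o(1)$
plus $\widehat\varphi(0)$ times the density of $Z_u+G$ at zero. This density is
$\gg1$ by (\ref{variances}). Therefore
\[
\PP(\delta\le h(u)\le(2T+1)\delta)\gg\delta\,.
\]
Let $N$ count the $u\in\Phi$ for which this event occurs. Then
$\E N\gg\delta\,\#\Phi\ge1$, and Lemma \ref{lem_ball} gives
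$\E N^2\ll(\delta\,\#\Phi)^2$. The Paley--Zygmund inequality yields (i).

To prove (ii), consider a group of $k$ vectors from $\Phi$. By (\ref{variances})
and Markov's inequality there is $T$, independent of $k$, such that with
probability at least $1-\eta/4$ at least half of the group has $Z_u\ge-T$.
Condition on $(Z_u)$ and keep this half. A centred Gaussian vector with the
covariance of the remaining $G_u$ has expected maximum $\gg\sqrt{\log k}$, by
(\ref{variances}) and Sudakov's inequality \cite[Theorem 7.4.1]{Ver}. By Gaussian
concentration, its maximum exceeds $T+1$ with probability at least $1-\eta/8$ once
$k$ is large. By the central limit theorem, for large $m$ the group contains a
vector with $h(u)\ge0$ with probability at least $1-\eta/2$.

Now take $\lfloor\#\Phi/k\rfloor$ disjoint groups. By Markov's inequality, with
probability at least $1-\eta$ at least half of them contain such a vector.
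\qed
\end{proof}

We can now complete the proof. Fix $\eta>0$ and choose $s$ with
$(1-\gamma_2)^s\le\eta$. Expose the first $n-s$ columns. Their number still
satisfies (\ref{regime}) with the same $\alpha$, so $\rho$, $\kappa$ and $\gamma_2$
do not depend on $s$. By Lemmas \ref{lem_many} and \ref{lem_regular}, w.h.p.\ these
columns have an admissible set $\Phi_0$ of at least $e^{\rho m}$ facet normals.

Expose the last $s$ columns one at a time, and define
$\Phi_0\supset\Phi_1\supset\dots\supset\Phi_s$ as follows. At the first step at
which the event of Lemma \ref{lem_fresh} (i) occurs for the current set, keep the
vectors whose new height lies in $(0,C\delta]$. At every other step, keep the
vectors whose new height is nonnegative.

Apply Lemma \ref{lem_fresh} (ii) with $\eta/s$ in place of $\eta$. As long as its
event has not failed, the current set has at least
$(4k)^{-s}e^{\rho m}\ge1/\delta$ members before the special step, and at least
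$\gamma_2(4k)^{-s}e^{\rho m/2}\ge k$ members after it. So both parts of the lemma
remain applicable when needed. With probability at least $1-2\eta-o(1)$, the
special step occurs and $\Phi_s\ne\emptyset$. Since $\eta$ is arbitrary, w.h.p.\
$A$ has a facet normal $u$ such that $\R u$ is $D_1$-regular and some height lies
in $(0,C\delta]$.

Next we check that only a few heights are small. Condition on $m-1$ independent
columns whose normal spans a $D_1$-regular line. By Lemma \ref{lem_ball} (i), any
$k_0$ given further columns all have heights in $[-\sqrt\delta,\sqrt\delta]$ with
probability at most $(C\sqrt\delta)^{k_0}$. As $\delta$ is exponentially small,
$2^nn^{k_0}(C\sqrt\delta)^{k_0}\to0$ for a large constant $k_0$. Thus w.h.p.\ our
normal $u$ has at most $k_0$ heights in $(0,\sqrt\delta]$. By Lemma \ref{lem_basic}
(iii) it also has a height $\gg1$.

In the notation of Lemma \ref{lem_knapsack}, it follows that
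$w_{i+1}/w_i\ge(C\sqrt\delta)^{-1/k_0}$ for some $i\le k_0$. Hence, for a suitable
$\gamma>0$, w.h.p.\ there is $c\in\{0,1\}^n$ with
\begin{equation}\label{biggap}
\|c\|_1\le k_0\,,\qquad\gap(c,A)\ge k_0e^{\gamma m}\,.
\end{equation}
Together with (\ref{gapdist}), this proves the theorem.

\section{Proof of Corollary \ref{cor_gap}}

Part (ii) is (\ref{biggap}). The upper bound in part (i) follows from Theorem
\ref{thm_poly} and (\ref{gapdist}).

For the lower bound, take $B$, $N$ and the $|\det A_B|$ right-hand sides used at
the end of the proof of Theorem \ref{thm_poly}. Let $c$ be the indicator vector of
$N$. For each of these right-hand sides the linear program has value $0$, so there
is an integer solution $z\ge0$ with $\|z_N\|_1\le G=\lfloor\gap(c,A)\rfloor$. The
vectors $z_N$ are distinct. Hence
\[
|\det A_B|\le\binom{G+n-m}{n-m}\le\Big(e+\frac{eG}{n-m}\Big)^{n-m}.
\]
As $\|c\|_1=n-m$, Lemma \ref{lem_basic} (iv) gives $\gap(c,A)\gg Q\|c\|_1$.

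\section{Proof of Theorem \ref{thm_cov}}\label{sec_cov}

Here $A$ is centred, so w.h.p.\ $\|A\|\ll H\sqrt m$. Since $A$ is integral, we then
have
\begin{equation}\label{lip}
\|A^T\xi\|_\T\ll H\sqrt m\,\|\xi\|_\T\qquad\mbox{for all }\xi\in\R^m\,.
\end{equation}
Note that $Q\ge m^{1/C}$ and $\log Q=o(m)$ by (\ref{regime}).

We will first show that $A^T\xi$ can be close to $\Z^n$ only if $\xi$ is close to
$\Z^m$. Closeness to $\Z^n$ will be measured by
\[
\Psi_r(x)=\sum_{j=1}^n\log(1+r\|x_j\|_\T)\,.
\]
This function is increasing in $r$ and subadditive in $x$. It satisfies
$\Psi_r(x)\le r\sqrt n\|x\|_\T$, and $\Psi_r(kx)\le\Psi_{kr}(x)$ for positive
integers $k$. In the next two lemmas, constants may also depend on $K$.

\begin{lemma}\label{lem_denominator}
Fix $K\ge1$. There are integers $r_0\ll1$ and $s\asymp Q$ such that w.h.p.\ every
$\xi\in\R^m$ with $\Psi_s(A^T\xi)\le Kn$ satisfies $\chi(k\xi)\ge1/r_0$ for some
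$1\le k\le r_0$.
\end{lemma}

\begin{proof}
Let $r(\xi)$ be the largest integer $r\in[1,s]$ with $\sum_{k=1}^r\chi(k\xi)\le1$.
Let $U_r\subset\R^m/\Z^m$ be the deterministic set on which $r(\xi)=r$. If
$\xi\in U_r$ and $r<s$, then
\begin{equation}\label{peak}
\chi(k\xi)\ge1/(r+1)\qquad\mbox{for some }1\le k\le r+1\,.
\end{equation}
So it suffices to show that w.h.p.\ no $\xi\in U_r$ with $r_0\le r\le s$ has
$\Psi_r(A^T\xi)\le Kn$.

Fix $\xi_0\in U_r$. The Fej\'er kernel $\sum_{|k|<r}(1-|k|/r)e^{2\pi ikt}$ is
nonnegative, and it is $\gg r$ for $\|t\|_\T\le1/(2r)$. Taking expectations of its
translates, we see that $\xi_0\cdot a$ lies in a given arc of $\R/\Z$ of length
$1/r$ with probability $\ll1/r$. Hence $\E(1+r\|\xi_0\cdot a\|_\T)^{-2}\ll1/r$. By
Markov's inequality, for any $K'\ll1$,
\begin{equation}\label{single}
\PP(\Psi_r(A^T\xi_0)\le K'n)\le(C/r)^n\,.
\end{equation}
Suppose that $\Psi_r(A^T\xi)\le Kn$ and $\|\xi-\xi_0\|_\T\le4/(rH)$. Then
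(\ref{lip}) shows that $\Psi_r(A^T\xi_0)\le K'n$ for some $K'\ll1$. We may
therefore take a union bound over a $4/(rH)$-net inside $U_r$. Such a net exists
with $N_r$ points if $N_r$ balls of radius $2/(rH)$ cover $U_r$.

For $r=s$ we cover the whole torus, which gives $N_s\le(2sH\sqrt m)^m$. Then
\[
N_s(C/s)^n\le(2C)^n(Q/s)^{n-m}\,.
\]
This tends to zero if $s=\lceil C_1Q\rceil$ with a large constant $C_1$.

Let $2\le r<s$ and $\xi\in U_r$. Take $k$ from (\ref{peak}) and put
$L^2=\gamma_0^{-1}\log(r+1)$. By (\ref{chi}), after deleting at most $L^2$
coordinates, $\xi$ is within distance $L/(kH)$ of a point with coordinates in
$k^{-1}\Z$. There are at most $k^m$ such points on the torus. Each of the
corresponding balls is covered by $(4Lr/k)^m$ balls of radius $1/(rH)$. The deleted
coordinates, and their values up to total error $1/(rH)$, can be chosen in at most
\[
(4m^{3/2}rH)^{L^2}=r^{o(m)}
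\]
ways. This bound is uniform in $r$, because $\log(msH)=o(m)$. Summing over $k$, we
get $N_r\le(4Lr)^mr^{o(m)}$. If $r_0$ is a large constant, it follows that
$N_r(C/r)^n\le r^{-(n-m)/2}$ for $r_0\le r<s$. The sum of these terms tends to zero.
\qed
\end{proof}

\begin{lemma}\label{lem_dual}
Fix $K\ge1$ and $\eta>0$. There is $R\asymp Q$, with constants depending also on
$\eta$, such that w.h.p.\ every $\xi\in\R^m$ with $\Psi_R(A^T\xi)\le Kn$ satisfies
$H\|\xi\|_\T\le\eta$.
\end{lemma}

\begin{proof}
Take $r_0,s$ from Lemma \ref{lem_denominator}. Put $q=r_0!$ and $R=Ts$, where $T$
is a large integer constant. The implied constants below do not depend on $T$.

Let $\Psi_R(A^T\xi)\le Kn$. Lemma \ref{lem_denominator} applies to each of
$\xi,2\xi,\dots,T\xi$. Every $k\le r_0$ divides $q$, so (\ref{chi}) gives
\[
\sum_i\min(1,H\|jq\xi_i\|_\T)^2\ll1\qquad\mbox{for }1\le j\le T\,.
\]
Averaging over $j$ and using (\ref{average}), we get
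$\sum_i\min(1,TH\|q\xi_i\|_\T)^2\ll1$. Thus
\[
q\xi\equiv\zeta+\zeta'\pmod{\Z^m}\,,
\]
where $\zeta$ has at most $k_1\ll1$ nonzero entries and $|\zeta'|\ll1/(TH)$. As
$R\to\infty$, the assumption on $\xi$ implies $\|A^T\xi\|_\T=o(\sqrt n)$. By
(\ref{lip}),
\begin{equation}\label{zeta}
\|A^T\zeta\|_\T\ll\sqrt n/T\,.
\end{equation}

Fix $\epsilon\in(0,1]$, and consider all vectors $\zeta_0$ with at most $k_1$
nonzero entries and $H\|\zeta_0\|_\T\ge\epsilon$. For each of them, (\ref{chi})
gives
\[
2\pi^2\,\E\|\zeta_0\cdot a\|_\T^2\ge1-\chi(\zeta_0)\gg\epsilon^2\,.
\]
By Hoeffding's inequality, $\|A^T\zeta_0\|_\T\gg\epsilon\sqrt n$ except with
exponentially small probability. On the torus, this set of vectors has a
$1/(Hm)$-net of size $(CHm^2)^{k_1}=e^{o(m)}$. So by (\ref{lip}), w.h.p.\ the same
lower bound holds for all of them. Taking for $\epsilon$ a large constant multiple
of $1/T$ and comparing with (\ref{zeta}), we obtain $H\|\zeta\|_\T\ll1/T$.

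Consequently $\xi=z/q+\xi'$ with $z\in\Z^m$ and $H|\xi'|\ll1/T$. It follows that
$\|A^Tz/q\|_\T\ll\sqrt n/T$. Hence $a_j\cdot z\equiv0\pmod q$ for all but
$\ll n/T^2$ indices $j$. For large $T$, the last statement of Lemma \ref{lem_basic},
applied to the primes dividing $q$, shows that these columns generate $(\Z/q\Z)^m$.
Therefore $z/q\in\Z^m$ and $H\|\xi\|_\T\ll1/T$. The lemma follows on taking $T$
large.
\qed
\end{proof}

We apply Lemma \ref{lem_dual} with a large absolute constant $K$ and a small
constant $\eta<1/3$. If $A\Z^n\ne\Z^m$, there is $\xi\notin\Z^m$ with
$A^T\xi\in\Z^n$. Some integer multiple of $\xi$ is at distance at least $1/3$ from
$\Z^m$, which contradicts the lemma. So $A\Z^n=\Z^m$.

The lower bound for $\mu(A)$ follows. Take $B$ from Lemma \ref{lem_basic} (iv). For
each $b\in\Z^m$, the real solution of $Ax=b$ supported on $B$ is within $\mu(A)$ of
an integer solution. The entries of that solution outside $B$ determine $b$ modulo
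$A_B\Z^m$. Hence $(2\mu(A)+1)^{n-m}\ge|\det A_B|$, and $\mu(A)\gg Q$.

It remains to prove that $\mu(A)\le3R$. Write $W=\ker A$ and $\Lambda=\Lambda_A$,
and let $\Pi$ be the orthogonal projection onto $W$. Then $W^\perp=A^T\R^m$, and
the dual lattice of $\Lambda$ in $W$ is $\Lambda^*=\Pi\Z^n$. Call $y\in\Lambda^*$
{\em near} if some $x\in y+W^\perp$ satisfies
\begin{equation}\label{near}
\sum_{j=1}^n\log(1+R|x_j|)\le Kn\,,
\end{equation}
and {\em far} otherwise. Put $\lambda=\log n$.

\begin{lemma}\label{lem_sums}
If $\eta$ is small enough, then w.h.p.
\[
\sum_{y\ne0\ \mathrm{near}}e^{-\pi\lambda^2|y|^2}=o(1)\qquad\mbox{and}\qquad
\det(\Lambda)\sum_{x\in\Lambda}e^{-\pi|x|^2/R^2}\le3R^{n-m}\,.
\]
\end{lemma}

\begin{proof}
Let $y=\Pi z$ be near, with $z\in\Z^n$, and let $x=z-A^T\xi$ satisfy (\ref{near}).
Then $\Psi_R(A^T\xi)\le Kn$. By Lemma \ref{lem_dual}, after changing $z$ by a
vector of $A^T\Z^m$ we may assume $H|\xi|\le\eta$. If $z_j\ne0$, then
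$|x_j|\ge1/2$ or $|a_j\cdot\xi|\ge1/2$. So $z$ has at most
$o(n)+C\eta^2n\le\epsilon_0n$ nonzero entries, where $C$ depends only on $\alpha$.

Write $y=z-A^Tu$, and let $J$ be the set of zero entries of $z$. Lemma
\ref{lem_basic} (i) and (ii) give $|A^Tu|\ll|A_J^Tu|\le|y|$. Hence $|z|\ll|y|$. The
first sum is therefore at most
\[
\sum_{z\in\Z^n\setminus\{0\}}e^{-\lambda^2|z|^2/C}
\le(1+3e^{-\lambda^2/C})^n-1=o(1)\,.
\]

A far vector $y$ itself violates (\ref{near}), so $R|y|>\sqrt n$. By Banaszczyk's
lemma \cite[Lemma 1.5]{Ban}, in a lattice of rank $k$ the vectors $x$ with
$|x|>\sqrt k$ contribute at most a fraction $2^{-k}$ of $\sum_xe^{-\pi|x|^2}$. We
apply this to $R\Lambda^*$ and use the first bound, together with $R\ge\lambda$,
for the near vectors. We get $\sum_{y\in\Lambda^*}e^{-\pi R^2|y|^2}\le3$. The second
bound follows by Poisson summation.
\qed
\end{proof}

A Gaussian weight of width $R$ would now give $\mu(A)\ll R\sqrt{\log n}$. To avoid
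the logarithm, we use a compactly supported weight, smoothed by a much narrower
Gaussian. Let
\[
\omega(t)=R^{-1}\max(0,1-|t|/R)\,,\qquad g(t)=\lambda^{-1}e^{-\pi t^2/\lambda^2}\,,
\]
and define Schwartz functions on $\R^n$ by
\[
F(x)=\prod_j(\omega*\omega*g)(x_j)\,,\qquad F_1(x)=\prod_j(\omega*g)(x_j)\,.
\]
Their Fourier transforms are nonnegative, since
\begin{equation}\label{sinc}
0\le\widehat\omega(t)=\Big(\frac{\sin\pi Rt}{\pi Rt}\Big)^2\le\frac4{(1+R|t|)^2}\,.
\end{equation}
For $y\in W$ put
\[
I(y)=\int_WF(x)e^{-2\pi i\,x\cdot y}\,dx=\int_{y+W^\perp}\widehat F(v)\,dv\ \ge0\,,
\]
and define $I_1(y)$ in the same way from $F_1$. For any $w\in\R^n$, Poisson
summation gives
\begin{equation}\label{poisson}
\det(\Lambda)\sum_{x\in\Lambda+w}F(x)
=\sum_{y\in\Lambda^*}\int_{y+W^\perp}\widehat F(v)e^{2\pi i\,v\cdot w}\,dv\,.
\end{equation}
We claim that
\begin{equation}\label{error}
\sum_{y\in\Lambda^*\setminus\{0\}}I(y)=o(I(0))\,.
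\end{equation}

The function $F$ is a mixture of translates of $\prod_jg(x_j)$. The restriction of
each translate to $W$ is a multiple of a Gaussian of width $\lambda$. Hence
$I(y)\le e^{-\pi\lambda^2|y|^2}I(0)$. By Lemma \ref{lem_sums}, the nonzero near
vectors contribute $o(I(0))$.

For a far vector, (\ref{sinc}) gives $I(y)\le4^ne^{-2Kn}I_1(y)$. Since
$\lambda=o(R)$, there is an absolute constant $C_0$ such that
\[
F_1(x)\le(C_0/R)^ne^{-\pi|x|^2/R^2}\ \mbox{ on }\R^n\,,\qquad
F(x)\ge(C_0R)^{-n}\ \mbox{ on }[-R/2,R/2]^n\,.
\]
By Vaaler's theorem \cite{Vaaler}, the section of this cube by $W$ has volume at
least $R^{n-m}$. So $I(0)\ge C_0^{-n}R^{-m}$. By Poisson summation and Lemma
\ref{lem_sums},
\[
\sum_{y\in\Lambda^*}I_1(y)=\det(\Lambda)\sum_{x\in\Lambda}F_1(x)
\le3C_0^nR^{-m}\le3C_0^{2n}I(0)\,.
\]
The far vectors thus contribute $o(I(0))$, provided that $K$ was chosen with
$e^{2K}\ge8C_0^2$. This proves (\ref{error}).

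By (\ref{error}), the left side of (\ref{poisson}) is at most $2I(0)$ for every
$w\in\R^n$, and it is at least $I(0)/2$ for every $w\in W$. Fix $w\in W$. The
function $\omega*\omega$ is supported in $[-2R,2R]$, and
$g(t)\le e^{-\pi R^2/\lambda^2}g(t-R)$ for $t\ge R$. So, with $e_j$ the $j$th unit
vector,
\[
F(x)\le e^{-\pi R^2/\lambda^2}F(x\mp Re_j)\qquad\mbox{whenever }\pm x_j>3R\,.
\]
Applying the upper bound to the $2n$ vectors $w\mp Re_j$, we see that the points of
$\Lambda+w$ outside $[-3R,3R]^n$ contribute at most
$4ne^{-\pi R^2/\lambda^2}I(0)$ to the left side of (\ref{poisson}). This is
$o(I(0))$, because $R\gg m^{1/C}$. Hence $\Lambda+w$ meets the cube $[-3R,3R]^n$ for
every $w\in W$. Thus $\mu(A)\le3R\ll Q$, and the theorem is proved.

\end{document}
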